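# How Much Can a Semi-metric Improve the Kernel Estimator? Exact Limits in Gaussian Linear Functional Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of a functional autoregression leaves the choice of a semi-metric to the user. We find the best error that this choice can give for a strongly mixing linear FAR(1) with Gaussian innovations. The kernel is bounded away from zero on its support, and the loss is the squared error at an independent curve from the stationary law. The semi-metric and bandwidth are nonrandom, but may depend on $n$ and on the true model.

Let $\mu_j$ be the covariance eigenvalues of $\Psi(\mathcal X_1)$, where $\Psi$ is the autoregressive operator. If $\mu_j\sim Aj^{-a}$, the best error is asymptotically $\kappa_1A(\log n)^{1-a}$ over all semi-metrics and $\kappa_2A(\log n)^{1-a}$ over translation-invariant ones, with explicit $\kappa_1<\kappa_2$. If $\log\mu_j\sim-\beta j$, it is $n^{-2\beta/(2\beta+1)+o(1)}$, whereas no translation-invariant semi-metric gives any polynomial rate.

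## Outline

1. Introduction
2. The Model
3. Assumptions and Notations
4. Lower Bounds for the Kernel Estimator
5. Attainment of the Bounds
6. Exponentially Decaying Eigenvalues
7. Examples

## 1. Introduction

### Motivation: the choice of the semi-metric

Zhu (2015) studies the Nadaraya–Watson estimator of $\Psi$ in the model $\mathcal X_{i+1}=\Psi(\mathcal X_i)+\mathcal E_{i+1}$; see also Zhu and Politis (2017). The error is measured in a Hilbert norm, but the neighbours of a curve $\chi$ are selected by a separate semi-metric $d$.

Theorem 4 of Zhu (2015) bounds the error by a bias of order $h$ and a random term of order $(nF_\chi(h)^{1+\delta})^{-1/2}$, where $F_\chi$ is the small ball probability of $d$. Both terms depend on $d$, and a good choice of $d$ is the usual remedy for slow rates. We ask how far this remedy can go when the operator is known to whoever chooses $d$.

### Previous related work

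**Kernel estimation with a given semi-metric**

- Ferraty and Vieu (2006) advocate semi-metrics as a way to enlarge small ball probabilities.
- Ferraty, Van Keilegom and Vieu (2012) and Krebs (2019) give limit theory for functional responses.
- Chowdhury and Chaudhuri (2020) bound the rate from below, under conditions on the small balls and on the bias.

**Minimax theory**

- Mas (2012), Meister (2016) and Liu (2026) prove lower bounds over classes of nonlinear maps. Such bounds do not restrict a semi-metric tailored to one operator.
- Mas and Roche (2026) obtain polynomial minimax prediction rates for regular linear FAR(1) models.

**Kernel smoothing in high dimension**

- Noh et al. (2017) reduce the bias for Gaussian vectors by choosing a local metric.
- Zavatone-Veth and Pehlevan (2024) use a random energy model calculation to find a shrinkage effect for the exponential kernel on a sphere.

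**Geometry of Gaussian samples**

- Goodman (1988) shows that $n$ Gaussian curves cluster on $\sqrt{2\log n}$ times the Cameron–Martin ball. This picture underlies our bound for general semi-metrics.
- Dereich (2003) and Dereich and Lifshits (2005) study norm balls with random centres. We borrow exponential tilting and the Lipschitz concentration of log-probabilities from this line of work.

### Main interest

We optimise over the semi-metric for a single strongly mixing Gaussian linear FAR(1), under the assumptions of Section 3. The results are:

- the exact first-order error, over all semi-metrics and over translation-invariant ones, for polynomially decaying eigenvalues (Theorems 1 and 2);
- the exact exponent over all semi-metrics for exponentially decaying eigenvalues, and the impossibility of a polynomial rate under translation invariance (Theorems 3 and 4);
- the value $3/(8192\log^3n)$ for the best squared error in Zhu's simulation model, with its innovations read as Brownian bridges (Section 7).

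To our knowledge, these are the first sharp bounds for this estimator with a functional response that hold uniformly over the semi-metric. They concern the kernel estimator only. The optimal semi-metrics use the true model, so they serve as benchmarks.

## 2. The Model

### The functional space

Let $\mathbb H$ be a separable Hilbert space. A semi-metric is a symmetric Borel map $d:\mathbb H^2\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality.

- $\mathcal D_1$ is the class of all semi-metrics.
- $\mathcal D_2$ is the class of translation-invariant ones, for which $d(x+v,y+v)=d(x,y)$. It contains every distance given by a Borel semi-norm, such as a projection distance.

### The model and the estimator

Let $(\mathcal X_i)$ be the stationary solution of
$$\mathcal X_{i+1}=\Psi\mathcal X_i+\mathcal E_{i+1},$$
with marginal law $\nu$. Put $w(x)=K(d(x,\chi)/h)$ and $w_i=w(\mathcal X_i)$, and define
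$$\hat\Psi_h(\chi)=\frac{\sum_{i<n}w_i\mathcal X_{i+1}}{\sum_{i<n}w_i},\qquad L_n=L_n(d,h)=\|\hat\Psi_h(\chi)-\Psi\chi\|^2 .$$
We set $L_n=\infty$ if the denominator vanishes.

The curve $\chi$ has law $\nu$ and is independent of the sample. No comparable bound can hold at every fixed curve: at $\chi=0$, the choice $d\equiv0$ gives $L_n=O_p(1/n)$.

### An auxiliary model

Let $(\mu_j,e_j)$ be the eigenpairs of the covariance of $\Psi\mathcal X_1$, with $\mu_1\ge\mu_2\ge\dots>0$. Define the scores
$$z_j(x)=\mu_j^{-1/2}\langle\Psi x,e_j\rangle,\qquad \xi_j=z_j(\chi).$$
Under $\nu$ they are i.i.d. $N(0,1)$, and $\Psi x=\sum_j\sqrt{\mu_j}\,z_j(x)e_j$ almost surely.

For a finite index set $J$, let $z(x)$, $\xi$, $\eta_i$ and $y$ be the vectors with coordinates, for $j\in J$,
$$z_j(x),\qquad \xi_j,\qquad \mu_j^{-1/2}\langle\mathcal E_i,e_j\rangle,\qquad \mu_j^{-1/2}\langle\Psi\chi-\hat\Psi_h(\chi),e_j\rangle .$$
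Let $\bar z$ and $\bar\eta$ be the $w_i$-weighted averages of $z(\mathcal X_i)$ and $\eta_{i+1}$. Then
$$y=\xi-\bar z-\bar\eta,\qquad L_n\ge\sum_{j\in J}\mu_jy_j^2 .\tag{1}$$

## 3. Assumptions and Notations

### Some notations

Write $R=\log n$. Given $\chi$, put $G=\int w\,d\nu$. When $G>0$, put
$$d\nu_\chi=G^{-1}w\,d\nu,\qquad B=\int\Psi(x-\chi)\,\nu_\chi(dx).$$
Thus $G$ is comparable to $F_\chi(h)$, and $B$ is the bias.

Our constants come from the convex functions
$$f_1(s)=\tfrac12s^2,\qquad f_2(s)=\tfrac12\{s^2-s-\log(1-s)\},\qquad s<1 .$$
For $a>1$ and $l=1,2$, define
$$\theta_l=\Big(\int_0^1\{2(1-s)\}^{1/a}f_l'(s)^{1-1/a}\,ds\Big)^a,\qquad \kappa_l=\frac{\theta_l}{a-1}.$$
Since $f_1'<f_2'$ on $(0,1)$, we have $\kappa_1<\kappa_2<\infty$. The beta integral gives
$$\kappa_1=\Big(\frac{a-1}2\Big)^{a-1}\Big(\frac{\pi}{a^2\sin(\pi/a)}\Big)^a .$$

Dropping the index $l$, define the decreasing bijection $s:(0,\infty)\to(0,1)$ by
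$$\theta f'(s(u))=2u^{-a}(1-s(u)).\tag{2}$$
Its inverse is $u(s)=\{2(1-s)/(\theta f'(s))\}^{1/a}$. By Fubini's theorem,
$$\begin{aligned}\int_0^\infty f(s(u))\,du&=\int_0^1f'(s)u(s)\,ds=1,\\ \int_0^\infty u^{-a}(1-s(u))^2\,du&=\int_0^1\frac{2(1-s)u(s)^{1-a}}{a-1}\,ds=\kappa .\end{aligned}\tag{3}$$

The letters $c,C$ denote positive constants that do not depend on $n$, $d$ or $h$. "W.h.p." means with probability at least $1-n^{-c}$ for all large $n$, uniformly in $(d,h)$.

### Assumptions

The first two assumptions are in force throughout.

- **(B1)** $\Psi$ is linear with $\|\Psi\|<1$. The $\mathcal E_i$ are i.i.d. centred Gaussian. The covariance of $\Psi\mathcal X_1$ has infinite rank.
- **(B2)** $K$ is a fixed kernel, zero outside $[0,1]$ and nonincreasing on $[0,1]$, with $K(0)=1$ and $K(1)>0$. Up to scaling, this follows from Zhu's (A4).
- **(B3)** $(\mathcal X_i)$ is strongly mixing.
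- **(B4)** $\mu_j\sim Aj^{-a}$ for some $A>0$ and $a>1$.
- **(B5)** $\log\mu_j\sim-\beta j$ for some $\beta>0$.

### Some standard facts

**(F1)** Fix $M,\epsilon>0$. If $|J|\le MR$ and $|c_j|\le M$, then w.h.p.
$$\Big|\sum_Jc_j(\xi_j^2-1)\Big|\le\epsilon R,\qquad \max_{i\le n}|z(\mathcal X_i)|^2\le CR .$$
These follow from Bernstein's inequality and a union bound.

**(F2)** A 1-Lipschitz function $U$ of a standard Gaussian vector satisfies $\operatorname{Var}U\le1$ and $P(|U-EU|>t)\le2e^{-t^2/2}$.

**(F3)** Suppose a probability measure has density at most $e^D$ with respect to $\bigotimes_jN(c_j,v_j)$. Then its coordinate means $m_j$ satisfy $\sum_j(m_j-c_j)^2/v_j\le2D$. Indeed, Jensen's inequality gives $\sum t_j(m_j-c_j)\le D+\frac12\sum v_jt_j^2$ for every finitely supported $t$.

**(F4)** For two jointly Gaussian families, the maximal correlation of the generated $\sigma$-fields equals that of the linear spans. It is at most $2\pi$ times their strong mixing coefficient (Kolmogorov and Rozanov, 1960). For a stationary Markov chain, the maximal correlation between past and future at lag $i$ is that between $\mathcal X_0$ and $\mathcal X_i$. If it tends to zero, it does so exponentially (Bradley, 2005).

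Hence, under (B3), any Hilbert-valued $g_i=g(\mathcal X_i,\mathcal X_{i+1})$ and any finite index set $I$ satisfy
$$E\Big\|\sum_{i\in I}(g_i-Eg_i)\Big\|^2\le C\,|I|\,E\|g_1\|^2 .\tag{4}$$

## 4. Lower Bounds for the Kernel Estimator

**Theorem 1.** *Assume (B1), (B2) and (B4). Let $l=1$, or let $l=2$ and assume (B3) as well. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$,*
$$\sup_{d\in\mathcal D_l,\ h>0}P\big(L_n(d,h)\le(1-\epsilon)\,\kappa_lA(\log n)^{1-a}\big)\le n^{-c}.$$

**Corollary 1.** *Under the same assumptions, let $(\hat d,\hat h)$ be selected by any rule from a nonrandom list of $n^{o(1)}$ pairs with $d\in\mathcal D_l$. Then $L_n(\hat d,\hat h)\ge(\kappa_l-o_p(1))A(\log n)^{1-a}$.*

The corollary follows by a union bound, and it covers cross-validation over such a list. By conditioning, the list may also be built from a pilot sample independent of the data and of $\chi$. Semi-metrics estimated freely from the same sample are treated only in the second example of Section 7.

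### Proof of Theorem 1

Informally, moving the local mean of the score $z_j$ to $s\xi_j$ costs $f_1(s)$ in log-probability, out of a total budget of $\log n$. Translation invariance also forces the local variance down to $1-s$, which raises the cost to $f_2(s)$.

In an autoregression the innovations affect later weights. We first show that they cannot align with $\xi$ and so cancel the bias.

**Lemma 1.** *Let $|J|\asymp R$ and let $T$ be a nonrandom square matrix. For every $\epsilon>0$, w.h.p. the vector $U=\sum_{i<n}w_iT\eta_{i+1}$ satisfies $|\langle\xi,U\rangle|\le\epsilon\sqrt R\,|U|$.*

*Proof.* Rotate the coordinates, and enlarge the probability space if necessary, so that $T\eta_i=\Sigma\zeta_i$. Here the $\zeta_i$ are i.i.d. standard Gaussian and $\Sigma$ is diagonal with entries $\sigma_1\ge\sigma_2\ge\dots\ge0$. Put $U'=\sum w_i\zeta_{i+1}$ and $Q=\sum w_i^2$. We may suppose $Q>0$, so that $K(1)^2\le Q\le n$.

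For $q>0$ put $w_i^q=w_i1\{w_1^2+\dots+w_i^2\le q\}$. With a further independent standard Gaussian vector $\zeta$, put
$$U^q=\sum_{i<n}w_i^q\zeta_{i+1}+\Big(q-\sum_{i<n}(w_i^q)^2\Big)^{1/2}\zeta .$$
The weights are predictable. Successive conditioning in the characteristic function therefore shows that $U^q\sim N(0,q\,\mathrm{Id})$ given $\chi$.

Fix a small $\delta>0$. Let $\Pi$ project on the first $r=\lceil\delta R\rceil$ coordinates, and put $v=\Sigma(\mathrm{Id}-\Pi)\xi$, so that $|v|\le\sigma_r|\xi|$. There are $O(R)$ values $q=K(1)^2(16/15)^m\le2n$ with $m=0,1,\dots$. W.h.p., for all of them,
$$|\Pi U^q|^2\ge qr/2,\qquad|\Pi\zeta|^2\le2r,\qquad|\Pi\xi|^2\le2r,$$
$$|\langle v,U^q\rangle|\le\delta\sqrt{qR}\,|v|,\qquad|\langle v,\zeta\rangle|\le\delta\sqrt R\,|v| .$$

Choose $q$ among these values with $15q/16\le Q\le q$. Then $U'=U^q-\sqrt{q-Q}\,\zeta$, so
$$|U|\ge\sigma_r|\Pi U'|\ge\sigma_r\sqrt{qr/8},\qquad|\langle v,U'\rangle|\le2\delta\sigma_r\sqrt{qR}\,|\xi| .$$
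Since $|\xi|\le C\sqrt R$ w.h.p.,
$$|\langle\xi,U\rangle|\le|\Pi\xi||U|+|\langle v,U'\rangle|\le\big(\sqrt{2r}+2\sqrt{8\delta}\,|\xi|\big)|U|\le C\sqrt{\delta R}\,|U| .$$
Here $C$ does not depend on $\delta$, which proves the lemma. ∎

**Translation-invariant weights.** Let $d\in\mathcal D_2$. Put $b_j=E[z_j(\mathcal X_1)\mathcal X_1]$ and $x^\perp=x-\sum_Jz_j(x)b_j$. Under $\nu$, the vector $z(x)$ is independent of $x^\perp$. Condition on $\chi^\perp$, which leaves $\xi$ standard Gaussian. For $v\in\mathbb R^J$ define
$$p(v)=\int K\Big(h^{-1}d\Big(\sum_Jv_jb_j+x^\perp-\chi^\perp,\,0\Big)\Big)\,\nu(dx)\in[0,1].$$

If $p=0$ a.e., then $L_n=\infty$ almost surely. Otherwise, let $\gamma$ be the standard Gaussian measure on $\mathbb R^J$ and put, for $x\in\mathbb R^J$,
$$\phi(x)=-\log\int p(z-x)\,\gamma(dz),\qquad\gamma_x(dz)=e^{\phi(x)}p(z-x)\,\gamma(dz).$$
Then $G=e^{-\phi(\xi)}$, and $\gamma_\xi$ is the law of the scores under $\nu_\chi$. A change of variables gives
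$$\log\int e^{\langle v,z\rangle}\gamma_x(dz)=\phi(x)-\phi(x-v)+\tfrac12|v|^2 .\tag{5}$$

Let $m_j(x)$ and $v_j(x)>0$ be the coordinate means and variances of $\gamma_x$. Differentiating (5) at $v=0$ yields
$$m_j=\partial_j\phi,\qquad\partial_jm_j=1-v_j .\tag{6}$$
Because $p\le1$, the relative entropy of $\gamma_x$ with respect to $\gamma$ is at most $\phi(x)$. It is at least the sum of the marginal relative entropies. For a given mean and variance, each of these is minimised by a normal law. Thus
$$\phi\ge\tfrac12\sum_J\big(m_j^2+v_j-1-\log v_j\big).\tag{7}$$
In particular $|\nabla\phi|^2\le2\phi$, so $\sqrt{2\phi}$ is 1-Lipschitz. By (7), the functions $m_j$, $v_j$ and $|\log v_j|$ then grow at most polynomially. This justifies the differentiations and integrations by parts below.

**Lemma 2.** *Fix $M\ge1$ and $\epsilon\in(0,1)$. Let $|J|\le MR$ and $T=\operatorname{diag}(t_j)$ with $0\le t_j\le M$. Put $\Lambda=\sum_J\sup_{s<1}\{t_js-f_2(s)\}$. There is $\delta=\delta(M,\epsilon)>0$ such that w.h.p., uniformly in $p$, either $\phi(\xi)>(1+\delta)R$ or*
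$$\gamma_\xi\{z:\langle T\xi,z\rangle>(1+\epsilon)R+\Lambda\}\le n^{-\delta}.$$

*Proof.* For $0\le\tau\le1/(2M)$ put $\xi^\tau=\xi-\tau T\xi$ and $\Phi(\tau)=E\phi(\xi^\tau)$. Let
$$r_j=1-Ev_j(\xi^\tau)<1,\qquad s_j=(1-\tau t_j)r_j .$$
Gaussian integration by parts and (6) give $E[\xi_jm_j(\xi^\tau)]=s_j$. Hence $Em_j(\xi^\tau)^2\ge s_j^2$.

The function $g(r)=-r-\log(1-r)$ is convex with its minimum at $0$. By Jensen's inequality, $E(v_j-1-\log v_j)(\xi^\tau)\ge g(r_j)\ge g(s_j)$. So (7) gives $\Phi(\tau)\ge\sum f_2(s_j)$, and therefore
$$-\Phi'(\tau)=\sum_Jt_js_j\le\Phi(\tau)+\Lambda .$$
Thus $e^\tau(\Phi(\tau)+\Lambda)$ is nondecreasing. Since $\Phi,\Lambda\ge0$, it follows that
$$\Phi(0)-\Phi(\tau)\le\tau(\Phi(0)+\Lambda).\tag{8}$$

Take $\tau=\epsilon/(2M^3)$ and $\delta=\tau\epsilon/28$. By (F2), w.h.p. $\sqrt{\phi(\xi)}$ and $\sqrt{\phi(\xi^\tau)}$ are within $\delta\sqrt R$ of $\sqrt{\Phi(0)}$ and $\sqrt{\Phi(\tau)}$, respectively. By (F1), w.h.p. $|T\xi|^2\le2M^3R$. On these events, suppose that $\phi(\xi)\le(1+\delta)R$. We claim that
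$$\phi(\xi)-\phi(\xi^\tau)\le\tau(R+\Lambda)+13\delta R .$$
This is trivial if the left side is negative. Otherwise both values of $\phi$ are at most $2R$, so each is within $4\delta R$ of its mean. Then $\Phi(0)\le(1+5\delta)R$, and the claim follows from (8).

Now apply Markov's inequality and (5) with $v=\tau T\xi$. The measure in the lemma is at most $\exp\{(-\tau\epsilon+13\delta+\tau^2M^3)R\}=n^{-\delta}$. ∎

We now prove the theorem. Drop the index $l$, take $s(u)$ from (2), and put $t(u)=f'(s(u))$. By (2) and (3),
$$\int_0^\infty\{t(1-s)+f(s)\}\,du=\frac{2\kappa}\theta+1,\qquad\int_0^\infty t^2u^a\,du=\frac{4\kappa}{\theta^2}.\tag{9}$$
Fix a small $\epsilon>0$. Choose $0<u_0<u_1$ so that the first integral loses at most $\epsilon/2$ when restricted to $[u_0,u_1]$. Put
$$J=\{j:u_0R<j\le u_1R\},\qquad s_j=s(j/R),\qquad t_j=t(j/R),\qquad T=\operatorname{diag}(t_j),$$
and let $\Lambda=\sum_J\{t_js_j-f(s_j)\}$. For $l=1$ this equals $\frac12\sum t_j^2$. For $l=2$, convexity shows that it is the $\Lambda$ of Lemma 2.

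*Step 1.* We show that w.h.p., whenever the estimator is defined,
$$\langle T\xi,\bar z\rangle\le(1+2\epsilon)R+\Lambda .\tag{10}$$

For $l=1$, the Chernoff bound gives
$$P\big(\langle T\xi,z(\mathcal X_i)\rangle>\tfrac12|T\xi|^2+(1+\epsilon)R\ \big|\ \chi\big)\le n^{-1-\epsilon}.$$
By a union bound and (F1), the bound (10) holds w.h.p. for every $z(\mathcal X_i)$. It then holds for every convex combination of them.

For $l=2$, condition on a $\chi$ for which the conclusion of Lemma 2 holds. If $G<n^{-1-\delta}$, then w.h.p. all weights vanish. Otherwise, call $i$ exceptional if $\langle T\xi,z(\mathcal X_i)\rangle>(1+\epsilon)R+\Lambda$. By Markov's inequality, w.h.p. the exceptional indices have total weight at most $nG\,n^{-2\delta/3}$. The denominator is bounded below as follows.

- If $nG\le n^{\delta/3}$, a nonzero denominator is at least $K(1)$.
- If $nG>n^{\delta/3}$, then (4) and Chebyshev's inequality give $\sum w_i\ge nG/2$ w.h.p.

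In both cases the exceptional indices carry a fraction $O(n^{-\delta/3})$ of the weight. By (F1), w.h.p. $\max_i\langle T\xi,z(\mathcal X_i)\rangle\le CR$, and (10) follows.

*Step 2.* Work on the event $L_n\le\kappa AR^{1-a}$. There (1) and (B4) give $|y|^2\le CR$. By (F1), w.h.p. $|\xi|^2+|\bar z|^2\le CR$, so $|T\bar\eta|\le C\sqrt R$. Lemma 1, applied with a small enough tolerance, gives $|\langle T\xi,\bar\eta\rangle|\le\epsilon R$.

*Step 3.* Combining (1), (F1), (9) and the first two steps, we have w.h.p. on this event
$$\langle T\xi,y\rangle\ge\sum_J\{t_j(1-s_j)+f(s_j)\}-(1+4\epsilon)R\ge\Big(\frac{2\kappa}\theta-5\epsilon\Big)R,$$
$$\sum_J\frac{t_j^2\xi_j^2}{\mu_j}\le\frac{R^{1+a}}A\Big(\frac{4\kappa}{\theta^2}+\epsilon\Big).$$
The Cauchy–Schwarz inequality now yields
$$L_n\ge\sum_J\mu_jy_j^2\ge AR^{1-a}\,\frac{(2\kappa/\theta-5\epsilon)^2}{4\kappa/\theta^2+\epsilon}.$$
The fraction tends to $\kappa$ as $\epsilon\to0$, which proves the theorem. ∎

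## 5. Attainment of the Bounds

**Theorem 2.** *Assume (B1)–(B4). For $l=1,2$ there are nonrandom $d_n\in\mathcal D_l$ and $h_n>0$, depending on the model, such that*
$$(\log n)^{a-1}L_n(d_n,h_n)\xrightarrow{p}\kappa_lA .$$
*For $l=2$, $d_n$ can be given by a continuous Hilbertian semi-norm.*

### Proof of Theorem 2

We first compare the error with the bias $B$.

**Lemma 3.** *Assume (B3). Given any $\chi$ with $nG\ge R$, the following hold with conditional probability at least $1-C/R$:*
$$nG/2\le\sum_{i<n}w_i\le2nG,\qquad\|\hat\Psi_h(\chi)-\Psi\chi-B\|^2\le R^2/(nG).$$

*Proof.* We have $d\nu_\chi/d\nu\le n$, and $\int e^{c\|x\|^2}d\nu<\infty$ for small $c$. Jensen's inequality therefore gives $\int\|x\|^2d\nu_\chi\le CR$. So $w_i(\mathcal X_{i+1}-\Psi\chi-B)$ is centred, with second moment at most $CGR$. Apply (4) and Chebyshev's inequality to these variables and to the $w_i$. ∎

Every symmetric Borel relation on $\mathbb H$ defines a metric:
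$$d(x,x)=0,\qquad d(x,x')=h\ \text{ for related }x\ne x',\qquad d(x,x')=2h\ \text{ otherwise}.\tag{11}$$
Since $\nu$ has no atoms, the corresponding $w$ is $\nu$-a.e. equal to $K(1)$ times the indicator of being related to $\chi$.

**Lemma 4.** *Assume (B3) and (B4). Let $s:(0,\infty)\to(0,1)$ be any nonincreasing function with*
$$s(u)\le Cu^{-a},\qquad c\min(u^a,1)\le1-s(u)\le Cu^a .$$
*Let $u_0\in(0,\infty]$, and suppose that*
$$\omega=\int_0^{u_0}f_2(s)\,du+\int_{u_0}^\infty f_1(s)\,du<1 .$$
*Then there are $(d_n,h_n)$ with $R^{a-1}L_n\xrightarrow{p}A\int_0^\infty u^{-a}(1-s)^2du$. If $u_0=\infty$, one can take*
$$d_n(x,x')^2=\sum_j\frac{s_j}{1-s_j}\,z_j(x-x')^2,\qquad s_j=s(j/R).\tag{12}$$

*Proof.* Define the symmetric function
$$H(x,x')=\frac12\sum_{j\le u_0R}\frac{s_j}{1-s_j}z_j(x-x')^2-\sum_{j>u_0R}s_jz_j(x)z_j(x').$$
For fixed $n$ the coefficients are $O(\mu_j)$, so $H$ is finite and continuous.

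Let $\pi_\chi=Z^{-1}e^{-H(\cdot,\chi)}\nu$, where $Z$ normalises. Under $\pi_\chi$ the scores are independent $N(s_j\xi_j,v_j)$, with $v_j=1-s_j$ for $j\le u_0R$ and $v_j=1$ otherwise. Moreover,
$$-\log Z=\frac12\sum_{j\le u_0R}\{s_j\xi_j^2-\log(1-s_j)\}-\frac12\sum_{j>u_0R}s_j^2\xi_j^2 .$$

Draw $\chi\sim\nu$ and then $x\sim\pi_\chi$. The summands of $H(x,\chi)$ are independent, with variances $O(s_j^2)$. Their means are $s_j(2-s_j)/2$ for $j\le u_0R$ and $-s_j^2$ otherwise. Let $\bar H$ be the sum of these means. Both $H$ and $\log Z$ have variance $O(R)$. By monotonicity of the summands,
$$-E\log Z-\bar H=\sum_{j\le u_0R}f_2(s_j)+\sum_{j>u_0R}f_1(s_j)\le\omega R .$$

Put $\Delta=R^{2/3}$, and make $x$ and $x'$ neighbours when $H(x,x')\le\bar H+\Delta$. If $u_0=\infty$, this is achieved by (12) with $h_n^2=2(\bar H+\Delta)$. Otherwise use (11).

With probability tending to one, $\pi_\chi(|H-\bar H|\le\Delta)\ge1/2$. On this event,
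$$G\ge\tfrac12K(1)Ze^{\bar H-\Delta}\ge n^{-\omega-o_p(1)},\qquad\frac{d\nu_\chi}{d\pi_\chi}\le\frac{2e^{2\Delta}}{K(1)} .$$
Since $\mu_jv_j\le CR^{-a}$ for all $j$, (F3) gives
$$\Big\|B+\sum_j\sqrt{\mu_j}\,(1-s_j)\xi_je_j\Big\|^2\le CR^{2/3-a}.$$

The variable $R^{a-1}\sum_j\mu_j(1-s_j)^2\xi_j^2$ has variance $O(1/R)$. By dominated convergence, its mean tends to $A\int u^{-a}(1-s)^2du$. Finally, $\omega<1$, so the remainder in Lemma 3 is negligible. ∎

To prove the theorem, take $s$ from (2) and put $\tilde s(u)=s((1+\epsilon)u)$. By (3),
$$\int_0^\infty f_l(\tilde s)\,du=\frac1{1+\epsilon},\qquad\int_0^\infty u^{-a}(1-\tilde s)^2du=(1+\epsilon)^{a-1}\kappa_l .$$
Since $f_l'(s)\ge s$, equation (2) gives $\tilde s\le Cu^{-a}$ and $1-\tilde s\ge c\min(u^a,1)$.

For $l=1$ we have $s(u)=(1+\theta_1u^a/2)^{-1}$, so also $1-\tilde s\le Cu^a$. The function $f_2(\tilde s)$ is integrable at $0$, so $\omega<1$ for small $u_0$.

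For $l=2$, take $u_0=\infty$ and replace $\tilde s$ by $\max\{\tilde s(u),1-Mu^a\}$. By dominated convergence, $\omega<1$ for large $M$. The replacement does not increase the limiting error.

In both cases Lemma 4 gives a limit at most $(1+\epsilon)^{a-1}\kappa_lA$. Let $\epsilon$ tend to zero slowly with $n$, and combine this with Theorem 1. ∎

## 6. Exponentially Decaying Eigenvalues

With faster decay, the two classes of semi-metrics differ in rate.

**Theorem 3.** *Assume (B1)–(B3) and (B5), and put $\vartheta=2\beta/(2\beta+1)$. For every $\epsilon>0$,*
$$\sup_{d\in\mathcal D_1,\ h>0}P\big(L_n(d,h)\le n^{-\vartheta-\epsilon}\big)\to0 .$$
*Moreover, some nonrandom $(d_n,h_n)$, depending on the model, satisfy $L_n(d_n,h_n)=n^{-\vartheta+o_p(1)}$.*

**Theorem 4.** *Assume (B1)–(B3). However fast the positive eigenvalues $\mu_j$ decay, for every $\delta>0$,*
$$\sup_{d\in\mathcal D_2,\ h>0}P\big(L_n(d,h)\le n^{-\delta}\big)\to0 .$$

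Both proofs use a lower bound on the random error.

**Lemma 5.** *Assume (B3). For every $\epsilon\in(0,1)$,*
$$\sup_{d,h}P\big(G\le n^{-\epsilon},\ L_n\le n^{-\epsilon}/(1+nG)\big)\to0 .$$

*Proof.* Condition on a $\chi$ with $\|\chi\|^2\le R$ and $G\le n^{-\epsilon}$. Choose a unit vector $e$ with $\operatorname{Var}\langle\mathcal E_1,e\rangle>0$, and put $g_i=w_i\langle\mathcal X_{i+1}-\Psi\chi,e\rangle$.

Consider a block of $b$ consecutive indices. Let $Y$ be the sum of its $g_i$, and let $V$ be the event that one of its weights is positive. On $V$, the sum $Y$ equals a partial sum ending at an index $i$ with $w_i>0$. Given the data up to time $i$, such a partial sum is normal with variance at least $c$. Summing over $i$ gives
$$P(V,\ |Y|\le r)\le CbGr\qquad(r>0).\tag{13}$$

*Case $nG\le R^4$.* Take the whole sample as one block. With probability at least $1-1/R$ we have $\sum w_i\le R^5$. So (13) gives $P(L_n\le n^{-\epsilon})\le1/R+CR^9n^{-\epsilon/2}$.

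*Case $nG>R^4$.* Use blocks of length $b=\lceil R^6\rceil$, separated by gaps of length $\lceil R^2\rceil$. Note that $bG\to0$. As in Lemma 3, $Eg_1^2\le CGR$ and $|Eg_1|\le CG\sqrt R$. Hence (4) gives $EY^2\le CbGR$.

The total weight of a block has mean $bG$ and, by (4), second moment at most $CbG$. Hence $P(V)\ge cbG$. Together with (13) and Markov's inequality, this gives, for a small constant $r$ and large $n$,
$$P(r<|Y|\le R)\ge cbG,\qquad P(Y=0)\ge\tfrac12 .$$
For an independent copy $Y'$ and $|t|\le1/R$, it follows that
$$1-|Ee^{\mathrm itY}|^2=E\{1-\cos t(Y-Y')\}\ge cbGt^2 .$$

Let $S$ be the sum over all complete blocks. Factoring out one block at a time with (F4) gives
$$|Ee^{\mathrm itS}|\le e^{-cnGt^2}+Cne^{-cR^2}\qquad(|t|\le1/R).$$
Put $\Delta=\sqrt{nG}/R\ge R$. Esseen's (1968) concentration inequality is the first step in
$$\sup_xP(|S-x|\le2\Delta)\le C\Delta\int_{|t|\le1/\Delta}|Ee^{\mathrm itS}|\,dt\le C/R .$$

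There are $O(n/R^4)$ indices outside the blocks. By (4), their sum is within $\Delta$ of its mean with probability $1-O(1/R)$. Hence, with probability $1-O(1/R)$, we have $|\sum_{i<n}g_i|>\Delta$ and $\sum w_i\le2nG$. Then $L_n\ge1/(4R^2nG)$, which suffices. ∎

### Proof of Theorem 3

Let $J=\{1,\dots,k\}$ with $k=\lfloor2(1-\vartheta)R\rfloor$. Since $2\beta(1-\vartheta)=\vartheta$, both $\mu_k$ and $\sum_{j>k}\mu_j$ equal $n^{-\vartheta+o(1)}$. Also $|\xi|^2/R\xrightarrow{p}2(1-\vartheta)$.

*Lower bound.* Let $0<\epsilon<(1-\vartheta)/2$. On the event $nG\le n^{\vartheta+\epsilon}$, Lemma 5 gives $L_n\ge\frac12n^{-\vartheta-2\epsilon}$, except with probability $o(1)$.

On the complementary event, (F3) shows that $m=\int z\,d\nu_\chi$ satisfies
$$|m|^2\le2\log(1/G)\le2(1-\vartheta-\epsilon)R .$$
So, except with probability $o(1)$, we have $|\xi-m|\ge1$ and hence $\|B\|^2\ge\mu_k$. The squared remainder in Lemma 3 is at most $R^2n^{-\vartheta-\epsilon}=o(\mu_k)$, so $L_n\ge\mu_k/4$. All these estimates are uniform in $(d,h)$, and $\epsilon$ is arbitrarily small.

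*Upper bound.* Let $\zeta$ be standard Gaussian in $\mathbb R^k$, and put
$$g(\tau)=E\big[\zeta_1\ \big|\ \zeta_1\ge\tau,\ |\zeta|^2>5k/4\big].$$
For $k\ge2$ this is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$, and $g(\tau)>\tau$. For $x$ in the shell $k/2\le|x|^2\le5k/4$, define
$$N(x)=\big\{z:\ |z|^2>5k/4,\ \ \langle x,z\rangle\ge|x|\,g^{-1}(|x|)\big\}.$$
Off the shell, let $N(x)$ be empty. By rotation invariance, $E[\zeta\mid\zeta\in N(x)]=x$ on the shell.

Relate two curves when the score vector of either one lies in the set $N$ of the other, and use the metric (11). With probability tending to one, $\xi$ lies in the shell. It then belongs to no set $N(z)$, so the neighbours of $\chi$ are exactly the curves with scores in $N(\xi)$. Consequently
$$B=-\sum_{j>k}\sqrt{\mu_j}\,\xi_je_j,$$
$$G\ge K(1)\,P\big(\zeta_1\ge|\xi|\ \big|\ \xi\big)\,P\Big(\sum_{j=2}^k\zeta_j^2>\tfrac{3k}4\Big)=n^{\vartheta-1+o_p(1)} .$$
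Lemma 3 gives $L_n\le n^{-\vartheta+o_p(1)}$. ∎

### Proof of Theorem 4

We may take $\delta<1$. Put $\epsilon=\delta/3$. On the event $nG\le n^\epsilon$, Lemma 5 gives $L_n>n^{-\delta}$, except with probability $o(1)$.

For the complementary event, fix $k>6/\epsilon$ and use (6) and (7) with $J=\{1,\dots,k\}$. On that event $\phi(\xi)\le R$. By (7), some $j\le k$ has $v_j(\xi)\ge e^{-1}n^{-2/k}$.

By (6), the map $x_j\mapsto x_j-m_j(x)$ is increasing with derivative $v_j(x)$. Changing variables in this one coordinate gives
$$P\big(|\xi_j-m_j(\xi)|\le n^{-\epsilon/3},\ \ v_j(\xi)\ge e^{-1}n^{-2/k}\big)\le Cn^{2/k-\epsilon/3}\to0 .$$
Summing over $j\le k$, we obtain $\|B\|^2\ge\mu_kn^{-2\epsilon/3}$ on this event, except with probability $o(1)$. The squared remainder in Lemma 3 is at most $R^2n^{-\epsilon}$. So again $L_n>n^{-\delta}$. ∎

## 7. Examples

### The simulation model of Zhu (2015)

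Let $\mathbb H=L^2[0,1]$ and
$$\mathcal X_{i+1}(t)=3\int_0^ts\,\mathcal X_i(s)\,ds+\mathcal E_{i+1}(t).$$
The innovation is printed there as $W(t)-tW(t)$. We read it as the Brownian bridge $W(t)-tW(1)$.

**Proposition 1.** *This model satisfies (B1), (B3) and (B4), with $a=4$ and $A=16/(9\pi^4)$.*

*Proof.* The Hilbert–Schmidt norm of $\Psi$ is $\sqrt3/2<1$. Write $\Psi=VD$, where $V$ is integration from $0$ and $D$ is multiplication by $3s$. The bridge has the injective covariance $V\Pi V^*$, where $\Pi$ projects on the functions with integral zero. The stationary covariance $\Gamma$ therefore satisfies
$$\Gamma=VQV^*,\qquad Q=\Pi+D\Gamma D .$$
The operator $Q$ is nonnegative and injective, and $Q-\mathrm{Id}$ is compact. Hence $c\,\mathrm{Id}\le Q\le C\,\mathrm{Id}$.

Since $\Psi^iV=V(DV)^i$, every $x\in\mathbb H$ satisfies
$$\operatorname{Var}\langle x,\Psi^i\mathcal X_0\rangle\le C\|(DV)^i\|^2\operatorname{Var}\langle x,\mathcal X_i\rangle .$$
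As $\|(DV)^i\|\le3^i/(i-1)!\to0$, (F4) gives (B3).

Let $\sigma_j(\cdot)$ denote singular values. We claim that
$$\sigma_j(VDV)\sim(\pi j)^{-2}\Big(\int_0^1\sqrt{3s}\,ds\Big)^2=\tfrac43(\pi j)^{-2}.\tag{14}$$
First replace $D$ by multiplication $D'$ by a step function with positive values $c_m$ on intervals $I_m$. Let $V_m$ be the integration operator on $I_m$, so that $\sigma_j(V_m)=|I_m|/(\pi(j-\frac12))$. The operators $V-\bigoplus V_m$ and $V_m+V_m^*$ have finite rank. So $VD'V$ differs from $-\bigoplus c_mV_mV_m^*$ by an operator of finite rank. Counting singular values gives
$$\sigma_j(VD'V)\sim(\pi j)^{-2}\Big(\sum_m|I_m|\sqrt{c_m}\Big)^2 .$$
Now let $D'\to D$ in norm. The Ky Fan inequalities
$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad\sigma_{2j-1}(V(D-D')V)\le\|D-D'\|\,\sigma_j(V)^2$$
give (14).

Finally, the covariance of $\Psi\mathcal X_1$ is $(VDV)Q(VDV)^*$. For every $\epsilon>0$, a finite-rank change of $Q$ places it between $(1-\epsilon)\mathrm{Id}$ and $(1+\epsilon)\mathrm{Id}$. Thus $\mu_j\sim\sigma_j(VDV)^2$. ∎

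By Theorems 1 and 2, the best squared error over all semi-metrics and bandwidths is asymptotically
$$\frac{\kappa_1A}{(\log n)^3}=\frac3{8192\,(\log n)^3}.$$
Over translation-invariant semi-metrics it is larger by the factor $\kappa_2/\kappa_1$, which is numerically about $52$. These are limits as $n\to\infty$, and they make no claim about the sample size $200$ used in the simulation.

### A scalar operator, and weights learned from the sample

Keep the Brownian bridge innovations, and let $\Psi=\lambda\,\mathrm{Id}$ with $0<|\lambda|<1$. The maximal correlation at lag $i$ is $|\lambda|^i$, so (B3) holds. Also $\mu_j=Aj^{-2}$ with $A=\lambda^2/(\pi^2(1-\lambda^2))$. For $a=2$,
$$\kappa_1=\frac{\pi^2}{32},\qquad\kappa_2=\Big(\frac18+\frac{9\sqrt2}{32}\arccos\big(-\tfrac13\big)\Big)^2 .$$

**Proposition 2.** *In this model, under (B2), the limiting squared errors in units of $\lambda^2/(32(1-\lambda^2)\log n)$ are as follows.*

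| Estimator | Squared error |
|---|---|
| The $L^2$ distance with a suitable bandwidth | $3$ |
| The best translation-invariant semi-metric | $\kappa_2/\kappa_1\approx2.54$ |
| The best semi-metric | $1$ |
| Any convex combination of the $\mathcal X_i$, with weights depending arbitrarily on the data and $\chi$ | at least $\lambda^2$ |

*Proof.* The middle rows are Theorems 1 and 2.

For the first row, apply Lemma 4 with $u_0=\infty$ and $s(u)=(1+u^2/b^2)^{-1}$. Then (12) is a multiple of the $L^2$ distance. We have $\omega=3\pi b/8$ and $\int u^{-2}(1-s)^2du=\pi/(4b)$. Letting $b$ increase slowly to $8/(3\pi)$ gives the constant $3\kappa_1$.

For the last row, a convex combination with weights $c_i$ has $y=\xi-\sum c_iz(\mathcal X_i)/\lambda$. Define $J$ and $T$ as in the proof of Theorem 1 for $l=1$, but with $R'=R/\lambda^2$ in place of $R$. The Chernoff bound with parameter $\lambda^2$ gives, w.h.p.,
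$$\max_{i\le n}\langle T\xi,z(\mathcal X_i)/\lambda\rangle\le\tfrac12|T\xi|^2+(1+\epsilon)R' .$$
There is no separate noise term, so Step 3 applies to all weights simultaneously. It gives the lower bound $(\kappa_1-o_p(1))A/R'$. ∎

The last row covers empirical principal components, cross-validation and every other way of learning the semi-metric from the sample. In this model, none of them can reduce the limiting squared error of the plain $L^2$ kernel estimator by more than the factor $3/\lambda^2$.
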